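# Exact Approximability of Restricted Tolls in Multi-commodity Network Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the toll on each arc of a non-atomic routing game may not exceed a given threshold, then the best tolls depend on the entire network and are NP-hard to find. Bonifaci, Salek and Schäfer asked how well they can be approximated.

We answer this question for multi-commodity networks and every class of latency and threshold functions that is closed under scaling. We assume that latencies are standard, that thresholds are finite and continuous, and that latency plus threshold is non-decreasing. Each non-trivial class has an approximation threshold, defined by a smoothness inequality on a single arc. Every larger factor is achieved by a *local* rule, which prices an arc without knowing the network or the demands. Every smaller factor is NP-hard to achieve. If no arc has a larger ratio of threshold to latency than the class allows for constant latencies, then the approximation threshold has an explicit formula and is attained by truncated marginal cost tolls. For polynomial latencies of degree $p$ and tolls of at most $\varepsilon$ times the latency, it is $1+\frac12\sqrt{p\varepsilon}+O_p(\varepsilon)$ as $\varepsilon\to0$, and two commodities suffice for the hardness.

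## 1 Introduction

Marginal cost tolls make selfish traffic socially optimal [2]. They are also local: the toll of a road depends only on its own latency function and flow. In practice tolls are capped. A road that cannot be priced properly changes the ideal toll on the roads that feed it or compete with it, so a planner has reason to abandon local pricing and optimize over the whole network. This task is known as *second-best pricing*, and in general networks it is usually attacked by heuristics [10, 20].

Bonifaci, Salek and Schäfer [4] formalized it as the *restricted network toll problem*. Every arc $a$ has a latency function $\ell_a$ and a threshold function $\theta_a$. The goal is to find $\theta$-*restricted* tolls, $0\le\tau_a\le\theta_a$, whose Nash flow has minimum total latency. They solve the problem for parallel arcs with affine latencies and thresholds. For general networks they propose the *truncated marginal cost tolls* $\tau_a(x)=\min\{x\ell_a'(x),\theta_a(x)\}$ and compare the resulting flow with a social optimum.

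The social optimum, however, may be out of reach for all restricted tolls. If the latencies are affine and the thresholds tend to zero, the guarantee of [4] tends to $4/3$, although the planner has less and less to decide. Two questions remain:

1. What is the best factor within which optimal $\theta$-restricted tolls can be approximated in polynomial time?
2. How much of this guarantee is lost by pricing each arc locally?

**Our Results.** We answer both questions for multi-commodity networks. Fix a class $\Gamma$ of pairs $(\ell,\theta)$ in which $\ell$ is standard, $\theta$ is finite and continuous, and $\ell+\theta$ is non-decreasing. The arcs of an instance are scaled copies of these pairs, and arcs of length zero are allowed. We exclude the trivial classes in which all latencies or all thresholds vanish.

In Section 3 we define a number $\rho(\Gamma)\in[1,\infty]$ by an inequality that involves one arc at a time. For every $\rho>\rho(\Gamma)$ we give an explicit local rule for flow-dependent tolls that is $\rho$-approximate.

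In Section 4 we prove our main result: approximation within any factor below $\rho(\Gamma)$ is NP-hard. Thus, unless P = NP, *no efficient algorithm has a better worst-case guarantee than local pricing*.

In Section 5 we consider the classes in which $\theta\le\kappa\ell$ for some $\kappa>0$, with equality for a positive constant latency. We show that truncated marginal cost tolls achieve exactly $\rho(\Gamma)$ on these classes. For polynomials of degree $p$ with non-negative coefficients and thresholds $\theta_a=\varepsilon\ell_a$, where $0<\varepsilon<p$, the value is

$$
\rho_p(\varepsilon)=\max_{0\le\mu\le1}\frac{1+B(\mu)}{\mu^{p+1}+(1+\varepsilon)(1-\mu)+B(\mu)},\qquad B(\mu)=\frac{1+\varepsilon}{\varepsilon}(1-\mu)(1-\mu^p). \tag{1}
$$

Here the hardness holds even for two commodities with a common source. Deleting $B$ from (1) gives the guarantee $E_p(\varepsilon)$ of [4], which is strictly larger. For affine latencies, $\rho_1(\varepsilon)<9/8$ for every $\varepsilon$; for example, $\rho_1(1/5)=10/9$.

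We do not determine the approximation threshold for single-commodity networks.

**Related Work.** The closest work is [4]. Hoefer, Olbrich and Skopalik [11] proved that taxing a subnetwork optimally is NP-hard for two commodities and affine latencies; see also Harks et al. [10]. Hardness results for heterogeneous players appear in [9, 12]. Tolls bounded by a fraction of the latency are compared with the social optimum in [8, 9], and Kleer and Schäfer [13] study the worst inducible flow.

Cheng and Jiang [5] compare approximate with exact Nash flows. A flow induced by tolls of at most $\varepsilon\ell_a$ is an $\varepsilon$-Nash flow, so their bound implies that charging nothing is $(1+\sqrt{p\varepsilon}+O_p(\varepsilon))$-approximate. Their proof combines the equilibrium conditions of both flows. Our variant of smoothness [19] does the same, and it also optimizes over the toll.

Paccagnan and Gairing [16] show that unrestricted, non-local taxes match the hardness of minimizing social cost in atomic games. In our setting the social optimum is easy to compute, and the hardness comes from the thresholds. The view that first-best rules remain sensible for a poorly informed planner goes back to Ng [15]. Theorem 3 gives a counterpart for a computationally limited planner.

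Our reduction draws on several known ideas: dualizing a smoothness condition [14], encoding labels by long codes [3], turning a finite gap example into a hardness gadget [17], and forcing canonical paths by arithmetic labels [6].

## 2 Preliminaries

An instance consists of a directed network with arc set $A$, commodities with fixed demands, and functions $(\ell_a,\theta_a)_{a\in A}$. The cost of a feasible flow $x$ is $C(x)=\sum_a x_a\ell_a(x_a)$. Tolls $\tau$ *induce* $x$ if $x$ uses only shortest paths with respect to the combined costs $\ell_a(x_a)+\tau_a(x_a)$. If the combined cost functions are continuous and non-decreasing, such a Nash flow exists and is the solution of a convex program [2].

A *type* is a pair $(\ell,\theta)$ of functions $\mathbb R_+\to\mathbb R_+$ with the following properties. The latency $\ell$ is *standard*: it is non-decreasing and continuously differentiable, and $c(x):=x\ell(x)$ is convex. The threshold $\theta$ is continuous, and $u:=\ell+\theta$ is non-decreasing. We call the elements of $I(x):=[\ell(x),u(x)]$ the admissible *prices* at $x$.

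A *class* $\Gamma$ is a set of types. In a $\Gamma$-*instance* each arc has a type $(\ell,\theta)\in\Gamma$, a rational *length* $\lambda_a\ge0$ and a rational *width* $w_a>0$, and

$$\ell_a(x)=\lambda_a\ell(x/w_a),\qquad\theta_a(x)=\lambda_a\theta(x/w_a).$$

The *load* of $a$ is $\hat x_a:=x_a/w_a$. An arc of length zero is a *connector*. The class is *non-trivial* if some type has $\ell\not\equiv0$ and some type has $\theta\not\equiv0$. For trivial classes, zero tolls are optimal.

A flow $x$ is inducible by $\theta$-restricted tolls if and only if there are prices $\pi_a\in[\ell_a(x_a),\ell_a(x_a)+\theta_a(x_a)]$ such that

$$\sum_{a\in A}\pi_a(x_a-y_a)\le0\qquad\text{for every feasible flow }y. \tag{2}$$

Let OPT be the minimum cost of an inducible flow; it is attained by compactness. Restricted tolls are $\rho$-*approximate* if they induce a flow and every flow they induce costs at most $\rho\cdot\mathrm{OPT}$. A *local rule* assigns to each type a function $\tau$ with $0\le\tau\le\theta$ and charges $\lambda_a\tau(x/w_a)$ on every arc of that type.

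**Lemma 1.** *Let $\pi\in I(y)$, and let $q$ be the point of $I(x)$ closest to $\pi$. Then $(\pi-q)(y-x)\ge0$.*

*Proof.* If $y>x$, then $\pi\ge\ell(x)$ and so $q\le\pi$. If $y<x$, then $\pi\le u(x)$ and so $q\ge\pi$. ∎

## 3 Computing approximate θ-restricted tolls by local rules

Both the flow that we induce and the best inducible flow satisfy (2). We introduce a multiplier for each of these two inequalities. For $\rho\ge1$ and $\alpha,\beta\ge0$, call $\Gamma$ $(\rho,\alpha,\beta)$-*smooth* if for every type and every $f\ge0$ there is a price $\phi\in I(f)$ such that

$$c(f)\le\rho\,c(x)+(f-x)(\alpha\phi-\beta\pi)\qquad\forall x\ge0,\ \forall\pi\in I(x). \tag{3}$$

Define

$$\rho(\Gamma):=\inf\{\rho\ge1\mid\Gamma\text{ is }(\rho,\alpha,\beta)\text{-smooth for some }\alpha,\beta\ge0\},$$

with $\inf\emptyset=\infty$. Smoothness is preserved when $\rho$ increases.

Our rule charges the smallest price that satisfies (3). If $\alpha=0$, this is $\phi=\ell$. Otherwise we set, for $f>0$,

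$$\phi(f):=\max\Big\{\ell(f),\frac{m(f)}{\alpha}\Big\},\qquad m(f):=\sup_{0\le x<f}\Big(\frac{c(f)-\rho c(x)}{f-x}+\beta u(x)\Big), \tag{4}$$

and $\phi(0):=\lim_{f\downarrow0}\phi(f)$.

**Lemma 2.** *If $\Gamma$ is $(\rho,\alpha,\beta)$-smooth, then $\phi$ is continuous and non-decreasing. For every $f\ge0$, the price $\phi(f)$ lies in $I(f)$ and satisfies* (3).

*Proof.* Assume $\alpha>0$ and let $f>0$. The constraints (3) with $x<f$ say exactly that $\alpha\phi\ge m(f)$. Those with $x\ge f$ remain true when $\phi$ decreases. Hence $\phi(f)$ is the smallest admissible price satisfying (3).

Write the expression under the supremum as

$$\frac{c(f)-c(x)}{f-x}-\frac{(\rho-1)c(x)}{f-x}+\beta u(x).$$

For fixed $x$ it is continuous and non-decreasing in $f>x$. So $m$ is non-decreasing and left-continuous. Taking $x=0$ shows $m\ge0$.

For right-continuity, let $f_n\downarrow f>0$ and choose $x_n<f_n$ attaining $m(f_n)$ up to $1/n$. We may assume $x_n\to x$. If $x<f$, then $\lim m(f_n)\le m(f)$ by continuity. If $x=f$, then $(\rho-1)c(f)=0$, since otherwise the expression would tend to $-\infty$. The middle term then vanishes for all points of $[0,f)$, and so $\lim m(f_n)\le c'(f)+\beta u(f)\le m(f)$. The claims for $f=0$ follow by taking limits. ∎

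**Theorem 1.** *For every class $\Gamma$ and every $\rho>\rho(\Gamma)$ there is a local rule that is $\rho$-approximate on all $\Gamma$-instances. Its combined cost functions are continuous and non-decreasing.*

*Proof.* Choose $\alpha,\beta$ such that $\Gamma$ is $(\rho,\alpha,\beta)$-smooth, and charge $\tau=\phi-\ell$. Let $f$ be an induced flow, with combined costs $\phi_a$. Let $x$ be any inducible flow, with prices $\pi_a$. Apply (3) to the loads of arc $a$, multiply by $\lambda_aw_a$, and sum over the arcs:

$$C(f)\le\rho C(x)+\alpha\sum_a\phi_a(f_a-x_a)+\beta\sum_a\pi_a(x_a-f_a).$$

Both sums are non-positive by (2). ∎

## 4 Hardness of approximating θ-restricted tolls

We now show that Theorem 1 cannot be improved.

**Theorem 2.** *Let $\Gamma$ be a non-trivial class and let $1\le\rho<\rho(\Gamma)$. There are a finite set $\Gamma_0\subseteq\Gamma$ and a rational $W>0$ such that it is NP-hard to distinguish multi-commodity $\Gamma_0$-instances with $\mathrm{OPT}<W$ from those with $\mathrm{OPT}>\rho W$. This holds for acyclic networks in which every commodity has a bounded number of paths.*

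In our instances each commodity has a default route and several alternatives. The alternatives are much better for society. However, players accept one only if the prices are correlated with the arcs that it uses. Arranging such correlations for many commodities at once amounts to solving a label cover instance.

### 4.1 Certificates for non-smooth classes

A *test* consists of a type, a number $f\ge0$ and a random pair $(X,\Pi)$ with $X\ge0$ and $\Pi\in I(X)$. We allow two kinds. In a *plain* test the pair is constant. In a *balanced* test it takes two values $(x^-,\pi^-)$ and $(x^+,\pi^+)$, where $x^-<f<x^+$ and $X$ has mean $f$. We write $\bar X$ and $\bar\Pi$ for the means. Below, expectations over finite sets refer to the uniform distribution.

**Lemma 3.** *Under the assumptions of Theorem 2 there are $\gamma>0$ and a finite list of tests, indexed by $g\in\mathcal G$, with the following properties. The pairs $(X_g,\Pi_g)$ are defined on a common finite uniform probability space $\Omega$, the numbers $f_g$ and $X_g(\omega)$ are rational, and*

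$$\mathbb E\,c_g(f_g)>\rho\,\mathbb E\,c_g(X_g), \tag{5}$$
$$\mathbb E\,\phi_g(\bar X_g-f_g)\ge\gamma\quad\text{for all choices }\phi_g\in I_g(f_g), \tag{6}$$
$$\mathbb E\,\Pi_g(X_g-f_g)\le-\gamma, \tag{7}$$
$$\mathbb E\,\bar\Pi_g(\bar X_g-f_g)\ge\gamma. \tag{8}$$

*Proof.* Associate with each test the vector

$$\Big(c(f)-\rho\,\mathbb E c(X),\ \ \min_{\phi\in I(f)}\phi\cdot(\bar X-f),\ \ \mathbb E[\Pi\cdot(f-X)]\Big).$$

We claim that some convex combination of these vectors is strictly positive. Otherwise, separation gives a non-zero vector $(\nu,\alpha,\beta)\ge0$ whose inner product with each of them is non-positive. Fix a type and $f$. Each pair $(x,\pi)$ with $\pi\in I(x)$ defines the closed interval of all $\phi\in I(f)$ with

$$\nu\,(c(f)-\rho c(x))\le(f-x)(\alpha\phi-\beta\pi). \tag{9}$$

The plain test shows that this interval is non-empty. It therefore contains $u(f)$ if $x\le f$, and $\ell(f)$ if $x\ge f$. For two pairs with $x^-<f<x^+$, the balanced test shows that a convex combination of their inequalities (9) holds for every $\phi$. The two intervals thus cover $I(f)$, and so they meet. Pairwise intersecting compact intervals have a common point. Hence one $\phi\in I(f)$ satisfies (9) for all $(x,\pi)$.

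If $\nu>0$, this contradicts $\rho<\rho(\Gamma)$. If $\nu=0$, let $x$ tend to $f>0$ from either side to obtain $\beta u(f)\le\alpha\phi\le\beta\ell(f)$. Since some threshold is non-zero, $\beta=0$. Then $\alpha>0$ and $\phi=0$, so all latencies vanish. This contradiction proves the claim.

By continuity, we may take the weights of the combination and all values of $f$ and $X$ to be rational. The probabilities in balanced tests are then rational too, which gives $\Omega$. Repeating tests makes the weights equal. This proves (5)–(7).

Finally, $\bar\Pi\cdot(\bar X-f)$ is at least the second coordinate of the test's vector. For a plain test this follows from Lemma 1, and for a balanced test both numbers are zero. This gives (8). ∎

Fix these tests and let $\Gamma_0$ consist of their types. Let $K\ge1$ be an integer upper bound on all $f_g$, $X_g$, $\Pi_g$, $u_g(f_g)$ and $c_g'(f_g)$. Let $M$ be a positive integer such that all $Mf_g/K$ and $MX_g(\omega)/K$ are integers.

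### 4.2 Construction of the network

A *label cover* instance is a bipartite graph $(U,V,E)$ with a map $\psi_e:[L]\to[L]$ for each edge. Labels $\sigma(i)$ for $i\in U$ and $b(v)$ for $v\in V$ *satisfy* $e=(i,v)$ if $\psi_e(\sigma(i))=b(v)$. We use the following consequence of the PCP and parallel repetition theorems [1, 18]; see [7] for the regularity.

*For every $\eta>0$ there are constants $L,\Delta,\Delta'$ such that the following is NP-hard. Given an instance with degree $\Delta$ on $U$ and degree $\Delta'$ on $V$, distinguish whether some labeling satisfies all edges, or no labeling satisfies more than an $\eta$-fraction.*

If several labels of $i\in U$ have the same image on every edge at $i$, we keep only one of them. Let $S_i\subseteq[L]$ be the set of remaining labels. We also color $U$ greedily with a constant number of colors, so that vertices with a common neighbor get different colors.

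Routes that share an arc could be spliced into unintended paths. We prevent this by making many copies of each arc. The copies can be tolled differently, so each route must also sample them fairly. The next lemma provides both properties.

**Lemma 4.** *For every finite set $T$ and every $k\ge2$ there are integers $N,D$ and offsets $o(t,d,j)\in\mathbb Z_N$, for $(t,d,j)\in T\times[D]\times[k]$, such that:*

*(i) The sums $\sum_{j=1}^k o(t_j,d_j,j)$ are distinct for distinct sequences $(t_j,d_j)_{j\in[k]}$.*

*(ii) For every $t\in T$ and all $F_1,\dots,F_k:\mathbb Z_N\to[0,1]$, the variance of $\frac1k\sum_jF_j(n+o(t,d,j))$ over $(d,n)\in[D]\times\mathbb Z_N$ is at most $2/k$.*

*Proof.* Let $D=\lceil\log^2N\rceil$ and choose the offsets independently and uniformly. Property (i) fails with probability at most $(|T|D)^{2k}/N$. For $j\ne j'$ and a non-trivial character $\chi$ of $\mathbb Z_N$, Hoeffding's inequality shows that

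$$\big|\mathbb E_d\,\chi\big(o(t,d,j)-o(t,d,j')\big)\big|\le1/k$$

fails with probability at most $4e^{-D/(4k^2)}$. There are at most $|T|k^2N$ such conditions. For large $N$, some choice therefore satisfies all of them as well as (i).

In terms of Fourier coefficients, the covariance of the terms $j\ne j'$ in (ii) is

$$\sum_{\chi\ne1}\hat F_j(\chi)\overline{\hat F_{j'}(\chi)}\;\mathbb E_d\,\chi\big(o(t,d,j)-o(t,d,j')\big).$$

By Cauchy–Schwarz and Parseval it is at most $1/k$. Each single term has variance at most 1, and (ii) follows. ∎

Let $k$ be a large constant, to be fixed later. A *seed* is a sequence $\xi=(g_j,\iota_j,z^j,m_j)_{j\in[k]}$ with entries in $\mathcal G\times[\Delta]\times\Omega^L\times[M]$. Let $T$ be the set of triples consisting of a color, a seed and an element of $\{0,\dots,L\}$, and apply Lemma 4. The set $T$ and the offsets do not depend on the size of the label cover instance.

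*Main arcs.* There is a main arc $(j,g,v,z,n)$, with its own two endpoints, for every layer $j\in[k]$ and every $(g,v,z,n)\in\mathcal G\times V\times\Omega^L\times\mathbb Z_N$. Let $R$ be the number of main arcs in one layer. The arc has the type of test $g$, length $K/k$ and width $1/(KR)$. With this scaling,

$$C(y)=\mathbb E_a\,c_{g(a)}(\hat y_a), \tag{10}$$

where $a$ ranges over the main arcs and $g(a)$ is the test of $a$.

*Commodities.* There is a commodity $(i,\xi,d,n)$, with its own source and sink, for every $i\in U$, seed $\xi$, $d\in[D]$ and $n\in\mathbb Z_N$. The demands are equal and sum to 1.

*Routes.* Define the *intensities*

$$h(e,0,g,z):=f_g,\qquad h(e,\sigma,g,z):=X_g(z_{\psi_e(\sigma)})\quad\text{for }\sigma\in[L].$$

Commodity $(i,\xi,d,n)$ has one route for each $\sigma\in\{0\}\cup S_i$, and route 0 is its default. Let $e_j=(i,v_j)$ be the $\iota_j$-th edge at $i$, and let $t=(\mathrm{color}(i),\xi,\sigma)$. Route $\sigma$ visits, in increasing order of $j$, the main arcs

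$$\big(j,g_j,v_j,z^j,\ n+o(t,d,j)\big)\qquad\text{for those }j\text{ with }\ \frac{m_j}{M}\le\frac{h(e_j,\sigma,g_j,z^j)}{K}.$$

We join the source, these arcs and the sink by connectors that belong to this route alone. The network is acyclic, and its size is linear in that of the label cover instance.

**Lemma 5.** *The only source–sink paths of a commodity are its routes. Under every feasible flow, each main arc has load at most $(L+1)K$. If, for each $i\in U$, all commodities of $i$ take route $\sigma(i)$, then the load of $(j,g,v,z,n)$ is the average of $h(e,\sigma(i),g,z)$ over the edges $e=(i,v)$ at $v$.*

*Proof.* A source–sink path alternates between connectors and main arcs, and its main arcs lie in layers $j_1<\dots<j_r$. Let $(t_l,d_l,n_l)$, for $l=0,\dots,r$, be the data of the routes that own its connectors. At the $l$-th main arc,

$$n_{l-1}+o(t_{l-1},d_{l-1},j_l)=n_l+o(t_l,d_l,j_l).$$

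The first and last connectors belong to the same commodity, so $n_0=n_r$. Sum these equations and add the same arbitrary offset to both sides for each unvisited layer. Lemma 4(i) gives $(t_{l-1},d_{l-1})=(t_l,d_l)$, and hence $n_{l-1}=n_l$, for all $l$. The vertices of $U$ that own two consecutive connectors have the same color and a common neighbor, so they coincide. Thus the path is a single route.

Now choose a commodity at random. By regularity, $e_j$ is uniform in $E$ and $v_j$ is uniform in $V$. So the layer-$j$ candidate arc of route $\sigma(i)$ is a given arc with probability $1/R$. Given $e_j,g_j,z^j$ and the copy index, the route visits its candidate with probability $h/K$. Dividing by the width gives the load formula. For the same reason, each fixed $\sigma$ contributes at most $K$ to any load. ∎

### 4.3 Analysis of the reduction

Let $q$ assign a price $q_a\in[0,K]$ per unit of length to every main arc. A route $P$ then costs $\frac Kk\sum_{a\in P}q_a\in[0,K^2]$. Let $\bar q(g,v,z)$ be the average of $q$ over the layers and copies, and define the *ideal cost*

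$$J(i,\sigma):=\mathbb E_{e=(i,v)}\,\mathbb E_{g,z}\ h(e,\sigma,g,z)\,\bar q(g,v,z),$$

where $e$ ranges over the edges at $i$. A commodity of $i$ is *accurate* for $q$ if each of its routes $\sigma$ costs within $k^{-1/4}$ of $J(i,\sigma)$.

**Lemma 6.** *For every $q$, the fraction of inaccurate commodities is at most $\zeta_k:=3(L+1)K^4/\sqrt k$.*

*Proof.* Fix $i$ and $\sigma$, and choose $(\xi,d,n)$ at random. Given $\xi$, the cost of route $\sigma$ has variance at most $2K^4/k$ by Lemma 4(ii). Its conditional mean is an average of $k$ terms in $[0,K^2]$, and the $j$-th term depends only on the $j$-th entry of $\xi$. This average has expectation $J(i,\sigma)$ and variance at most $K^4/k$. The total variance is thus at most $3K^4/k$. Apply Chebyshev's inequality and a union bound over $\sigma$. ∎

**Lemma 7.** *Let $x$ send each commodity along a single route. Suppose that, for all but a $\zeta$-fraction of the commodities, this route is cheaper under $q$ than every other route by at least $\delta>0$. Then every feasible flow $y$ with $\sum_aq_a(y_a-x_a)\le0$ satisfies*

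$$\mathbb E_a|\hat y_a-\hat x_a|\le2K\zeta\,(1+K^2/\delta).$$

*Proof.* Let $\mu$ be the amount of flow of the non-exceptional commodities that $y$ moves off the routes of $x$. The hypothesis gives $\delta\mu-K^2\zeta\le0$. In total, at most $\zeta(1+K^2/\delta)$ units are moved. Each unit contributes at most $2k$ to the sum of $|y_a-x_a|$ over the main arcs, and $\mathbb E_a|\hat y_a-\hat x_a|$ is $K/k$ times this sum. ∎

*Proof of Theorem 2.* By (5) there is a rational $W$ with $\mathbb E\,c_g(X_g)<W$ and $\rho W<\mathbb E\,c_g(f_g)$. We first choose $\eta$ small in terms of the tests and $W$. This fixes $L$ and $\Delta$. We then choose $k$ large.

*Suppose that labels $\sigma(i),b(v)$ satisfy all edges.* Let $x$ send the commodities of $i$ along route $\sigma(i)$. By Lemma 5, the arc $a=(j,g,v,z,n)$ has load $X_g(z_{b(v)})$. Put $q_a:=\Pi_g(z_{b(v)})$, which lies in $I_g(\hat x_a)$.

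For $\sigma\in S_i$, the difference $J(i,\sigma)-J(i,0)$ is an average over the edges $e=(i,v)$. An edge with $\psi_e(\sigma)=b(v)$ contributes the left-hand side of (7). Any other edge contributes the left-hand side of (8), because distinct coordinates of $z$ are independent. For $\sigma(i)$, all edges are of the first kind. Every other label in $S_i$ has an edge of the second kind. Hence the ideal cost of route $\sigma(i)$ is smaller than that of every other route by at least $\gamma/\Delta$. For large $k$, accurate commodities retain a margin of $\gamma/(2\Delta)$.

Choose the toll of $a$ so that its price per unit of length at any load $\hat y_a$ is the point of $I_g(\hat y_a)$ closest to $q_a$. These tolls are $\theta$-restricted, and the combined costs are continuous and non-decreasing. By Lemma 1 and (2), every flow $y$ that they induce satisfies $\sum_aq_a(y_a-x_a)\le0$. Lemmas 6 and 7 give

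$$\mathbb E_a|\hat y_a-\hat x_a|\le2K\zeta_k(1+2\Delta K^2/\gamma).$$

The right-hand side tends to zero as $k\to\infty$. The functions $c_g$ are Lipschitz on $[0,(L+1)K]$, and $C(x)=\mathbb E\,c_g(X_g)$. So (10) gives $C(y)<W$ for large $k$.

*Suppose that no labeling satisfies more than an $\eta$-fraction of the edges.* Let $f$ send every commodity along its default route, so that each arc of test $g$ has load $f_g$. Let $y$ be any inducible flow. For a main arc $a$ of test $g$, let $q_a$ be the point of $I_g(f_g)$ closest to the price per unit of length that induces $y$. By Lemma 1 and (2), $\sum_aq_a(y_a-f_a)\le0$. Define

$$H_v(b):=\mathbb E_{g,z}\big(X_g(z_b)-\bar X_g\big)\,\bar q(g,v,z).$$

The functions $(g,z)\mapsto X_g(z_b)-\bar X_g$, for $b\in[L]$, are pairwise orthogonal and have norm at most $K$. By Bessel's inequality, $\sum_bH_v(b)^2\le K^4$. Moreover, $\mathbb E_z\,\bar q(g,v,z)\in I_g(f_g)$, so (6) yields

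$$J(i,\sigma)-J(i,0)\ge\gamma+\mathbb E_{e=(i,v)}H_v(\psi_e(\sigma))\qquad\text{for }\sigma\in S_i.$$

Call $i$ *tempted* if the left-hand side is below $\gamma/2$ for some $\sigma\in S_i$. For this $\sigma$ we have $\mathbb E_eH_v(\psi_e(\sigma))^2\ge\gamma^2/4$. Give each tempted vertex such a label, and give $v\in V$ the label $b$ with probability at least $H_v(b)^2/K^4$. In expectation this satisfies at least a $\gamma^2/(4K^4)$-fraction of the edges at each tempted vertex. Therefore at most a $(4K^4\eta/\gamma^2)$-fraction of $U$ is tempted.

For large $k$, an accurate commodity of an untempted vertex prefers its default route by at least $\gamma/4$. Convexity of $c_g$, the bound $c_g'(f_g)\le K$ and Lemma 7 now give

$$C(y)\ge\mathbb E\,c_g(f_g)-2K^2\Big(\frac{4K^4\eta}{\gamma^2}+\zeta_k\Big)\Big(1+\frac{4K^2}{\gamma}\Big).$$

Since $K$ and $\gamma$ do not depend on $\eta$ or $k$, this exceeds $\rho W$ for small $\eta$ and large $k$. ∎

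## 5 Optimality of truncated marginal cost tolls

### 5.1 An explicit formula for the approximation threshold

For $\kappa>0$, call $\Gamma$ $\kappa$-*bounded* if $\theta\le\kappa\ell$ for all its types and it contains the constant type $(1,\kappa)$. If constant latencies are allowed, this covers thresholds proportional to the latency and thresholds proportional to the free-flow latency $\ell(0)$. Define

$$\rho^*:=\max\Big\{1,\ \sup\frac{c(f)+B}{c(x)+(f-x)u(f)+B}\Big\},\qquad B:=\frac{(f-x)(u(f)-u(x))}{\kappa}. \tag{11}$$

The supremum ranges over all types and all $0\le x<f$ with $u(f)>0$.

**Theorem 3.** *If $\Gamma$ is $\kappa$-bounded, then $\rho(\Gamma)=\rho^*$. If this value is finite, truncated marginal cost tolls are $\rho^*$-approximate on all $\Gamma$-instances.*

*Proof.* Suppose that $\Gamma$ is $(\rho,\alpha,\beta)$-smooth. Apply (3) to the type $(1,\kappa)$ with $f=1$, and let $\phi_0\ge1$ be the corresponding price. Taking $x=0$ and $\pi=1+\kappa$ gives $\alpha\phi_0\ge1+\beta(1+\kappa)$. Taking $x\to\infty$ and $\pi=1$ gives $\alpha\phi_0\le\rho+\beta$. Thus $\beta\kappa\le\rho-1$ and $\alpha\le\rho+\beta$. For any type and $x<f$, inequality (3) with $\pi=u(x)$ now implies

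$$c(f)\le\rho\big(c(x)+(f-x)u(f)\big)+(\rho-1)B. \tag{12}$$

Hence $\rho\ge\rho^*$.

Conversely, let $\rho=\rho^*<\infty$, $\beta=(\rho-1)/\kappa$ and $\alpha=\rho+\beta$. Truncated marginal cost tolls give the continuous, non-decreasing price $\phi=\min\{c'(f),u(f)\}$. By the proof of Theorem 1, it suffices to verify (3), which reads

$$c(f)\le\rho\big(c(x)+(f-x)\phi\big)+\beta(f-x)(\phi-\pi).$$

If $x<f$ and $\phi=u(f)$, this follows from (12), which holds by the definition of $\rho^*$. In all other cases convexity gives

$$c(x)+(f-x)\phi\ge c(f). \tag{13}$$

It then remains to show $(f-x)(\phi-\pi)\ge-\kappa c(f)$. For $x\le f$, this follows from $\phi-\pi\ge\ell(f)-u(f)\ge-\kappa\ell(f)$. For $x>f$, we may assume $\phi>\pi$. Rearranging (13) gives

$$(x-f)(\phi-\pi)\le x(\phi-\ell(x))\le f(\phi-\ell(f))\le\kappa c(f).\qquad∎$$

Some assumption on $\Gamma$ is needed here. For the class $\{(x,0),(x,x)\}$, zero tolls are optimal. On two parallel arcs of these types, truncated marginal cost tolls lose a factor of $10/9$.

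Let $\mathcal L_p$ be the set of polynomials of degree at most $p\ge1$ with non-negative coefficients.

**Corollary 1.** *Consider latencies in $\mathcal L_p$ and thresholds $\theta_a=\varepsilon\ell_a$ with $0<\varepsilon<p$. Truncated marginal cost tolls are $\rho_p(\varepsilon)$-approximate, and every smaller factor is NP-hard to achieve. Moreover, $1<\rho_p(\varepsilon)<E_p(\varepsilon)$, we have $\rho_p(\varepsilon)=1+\frac12\sqrt{p\varepsilon}+O_p(\varepsilon)$ as $\varepsilon\to0$, and*

$$\rho_1(\varepsilon)=\Big(1-\frac{\sqrt{\varepsilon-\varepsilon^3+\varepsilon^4}-\varepsilon}{2(1+\varepsilon)}\Big)^{-1}<\frac98 .$$

*Proof.* The class is $\varepsilon$-bounded. Put $m=1-x/f$, $r=\ell(x)/\ell(f)$ and $S=(1+\varepsilon)(1-r)/\varepsilon$. The ratio in (11) equals

$$\frac{1+mS}{r+m(1+\varepsilon-r)+mS}.$$

For fixed $r$ it decreases in $m$. For $\ell\in\mathcal L_p$ we have $m\ge1-r^{1/p}$, with equality for $\ell(x)=x^p$. This gives (1), and Theorems 2 and 3 apply.

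With $b=1-(1-m)^p$, formula (1) becomes

$$w:=1-\frac1{\rho_p(\varepsilon)}=\max_{0\le m\le1}\frac{(1-m)b-\varepsilon m}{1+(1+1/\varepsilon)\,mb}.$$

The numerator is positive for small $m>0$, and its maximum is $1-1/E_p(\varepsilon)$. Hence $1<\rho_p(\varepsilon)<E_p(\varepsilon)$. Since $b\le pm$, the fraction is at most $b/(1+b^2/(p\varepsilon))\le\frac12\sqrt{p\varepsilon}$. The choice $m=\sqrt{\varepsilon/p}$ attains this bound up to $O_p(\varepsilon)$.

For $p=1$ we have $b=m$, and setting the discriminant in $m$ to zero gives $4w(1+(1+1/\varepsilon)w)=(1-\varepsilon)^2$. Solving for $w$ yields the formula. At $w=1/9$ the left-hand side is the larger one, because $4-41\varepsilon+162\varepsilon^2-81\varepsilon^3>0$ on $[0,1]$. So $w<1/9$. ∎

The analysis in [4] uses only a lower bound on the thresholds. If nothing more is known about them, its guarantee is best possible.

**Corollary 2.** *Let $0\le\varepsilon<p$ and $\Gamma=\{(\ell,\varepsilon'\ell)\mid\ell\in\mathcal L_p,\ \varepsilon'\ge\varepsilon\}$. Then $\rho(\Gamma)=E_p(\varepsilon)$.*

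*Proof.* For the lower bound, apply Theorem 3 to the subclass $\{(x^p,\varepsilon x^p),(1,\kappa)\}$ and let $\kappa\to\infty$. For the upper bound, take $\rho=\alpha=E_p(\varepsilon)$, $\beta=0$ and $\phi=\min\{c'(f),u(f)\}$. If $x=\mu f<f$ and $\phi=u(f)$, then

$$c(x)+(f-x)\phi\ge\big(\mu^{p+1}+(1+\varepsilon)(1-\mu)\big)c(f)\ge c(f)/\rho.$$

In all other cases (13) applies. ∎

### 5.2 Hardness for two-commodity networks

The instances of Section 4 have many commodities. In the setting of Corollary 1, two are enough. We start from the following gap problem.

**Lemma 8.** *Let $0<\eta<1$. Given a finite set of lanes partitioned into groups, and a list $\mathcal F$ of sets of lanes, it is NP-hard to distinguish the following cases:*

*(i) Some set $S$ of lanes meets every group and at most an $\eta$-fraction of $\mathcal F$.*

*(ii) Every set of lanes that meets at least an $\eta$-fraction of the groups meets at least a $(1-\eta)$-fraction of $\mathcal F$.*

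*Proof.* Take label cover with soundness $\eta_0$, where $\exp(-\eta^3/(2\eta_0))\le\eta$. By duplicating labels we may assume $L\ge1/\eta$. The lanes are the pairs $(i,\sigma)\in U\times[L]$, grouped by $i$. For $v\in V$ and $b\in[L]$, let

$$F_{v,b}:=\{(i,\sigma)\mid e=(i,v)\in E,\ \psi_e(\sigma)=b\}.$$

The list $\mathcal F$ contains the union of every $r$-tuple of these sets, where $r=\lfloor\eta L\rfloor\ge\eta L/2$.

The lanes of a perfect labeling meet a $1/L$-fraction of the sets $F_{v,b}$. They therefore meet at most an $\eta$-fraction of $\mathcal F$.

In the other case, let $S$ meet the groups of a set $U'\subseteq U$ with $|U'|\ge\eta|U|$. Let $n_v$ be the number of labels $b$ such that $S$ meets $F_{v,b}$. Label each $i\in U'$ by one of its lanes in $S$, and label $v$ at random among these $n_v$ labels. By Cauchy–Schwarz,

$$\eta_0\ge\mathbb E_{(i,v)\in E}\big[\mathbf 1_{i\in U'}/n_v\big]\ge\eta^2/\mathbb E_v\,n_v.$$

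So $S$ meets at least an $\eta^2/(\eta_0L)$-fraction of the sets $F_{v,b}$. It misses a random member of $\mathcal F$ with probability at most $\exp(-r\eta^2/(\eta_0L))\le\eta$. ∎

**Theorem 4.** *Let $0<\varepsilon<p$ and $1\le\rho<\rho_p(\varepsilon)$. For latencies in $\mathcal L_p$ and thresholds $\theta_a=\varepsilon\ell_a$, it is NP-hard to approximate OPT within a factor $\rho$, even in acyclic networks with two commodities that share their source.*

*Proof.* By (1) we can choose rationals $\mu\in(0,1)$, $\delta>0$ and $\Lambda$ such that $\varepsilon\Lambda>(1+\varepsilon)(1-\mu^p)+2\delta$ and

$$1+(1-\mu)\Lambda>\rho\big(\mu^{p+1}+(1-\mu)(1+\varepsilon+2\delta+\Lambda)\big). \tag{14}$$

Take an instance of Lemma 8 with $m$ groups and small $\eta$. The network has a source $s$, sinks $t_1$ and $t_2$ with demands $\mu$ and $1-\mu$, and a vertex for every lane, every group and every member of $\mathcal F$. Its arcs are as follows:

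- For each $F\in\mathcal F$, a *road* from $s$ to $F$ with latency $(|\mathcal F|x)^p$, and connectors from $F$ to $t_1$ and to the lanes in $F$. The load of the road is $|\mathcal F|x$.
- For each group $i$, a *bypass* from $s$ to $i$ with latency $1+\varepsilon+\delta+\delta mx$, and connectors from $i$ to its lanes.
- For each lane, an *exit* to $t_2$ with constant latency $\Lambda$.

In case (i), charge the maximum toll on the roads and on the exits of lanes outside $S$, and nothing elsewhere. Consider a Nash flow, and let $y$ be the smallest load of a road. Commodity 1 uses only roads of load $y$, so $y\ge\mu$. Some bypass carries at most $1/m$, so commodity 2 pays at most $1+\varepsilon+2\delta+\Lambda$. A path through a road and a tolled exit costs at least $(1+\varepsilon)(\mu^p+\Lambda)$, which is more. Hence the roads whose sets miss $S$ carry only commodity 1, and $(1-\eta)y\le\mu$. It follows that

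$$\mathrm{OPT}\le\frac{\mu^{p+1}}{(1-\eta)^p}+(1-\mu)(1+\varepsilon+2\delta+\Lambda).$$

In case (ii), consider any inducible flow, and let $S$ be the set of lanes that receive flow from a bypass. If $F$ meets $S$, its road must be priced at least $1+\varepsilon+\delta$, so its load is at least $(1+\delta/(1+\varepsilon))^{1/p}$. The average load of the roads is at most 1. For small $\eta$, the set $S$ therefore meets less than a $(1-\eta)$-fraction of $\mathcal F$. By (ii), fewer than $\eta m$ bypasses carry flow. If they carry $z$ units in total, then by convexity the cost is at least

$$(1-\mu)\Lambda+(1-z)^{p+1}+\frac{\delta z^2}{\eta}\ \ge\ 1+(1-\mu)\Lambda-\frac{(p+1)^2\eta}{4\delta}.$$

By (14), the bounds in the two cases differ by a factor greater than $\rho$ when $\eta$ is small. ∎
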